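# A Short Convergence Proof for Normalized Steepest Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized steepest descent, which includes a form of sign gradient descent, converges even when the curvature of the objective grows with its gradient. Balles, Pedregosa and Le Roux proved this for arbitrary norms using Grönwall's inequality, a local quadratic upper bound and a distinction between small and large gradients. We give a proof that needs none of the three. The largest change $D$ of the gradient during a step satisfies $D\le(g+D)/4$, where $g$ is the gradient norm at the start of the step. Hence the objective falls with slope at least $2g/3$ along the whole step. The argument uses the mean value theorem twice. It keeps the original algorithm and assumptions, and it lowers the constant in the iteration bound from $18$ to $13.5$.

## 1 Introduction

Let $f\colon\mathbb R^d\to\mathbb R$ be a differentiable objective with finite infimum $f^\star$, and write $f_t=f(x_t)$ and $\nabla f_t=\nabla f(x_t)$. Sign gradient descent (signGD) performs the update

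$$x_{t+1}=x_t-\alpha_t\operatorname{sign}(\nabla f_t).\tag{1}$$

It moves a distance $\alpha_t$ in a direction that is steepest for the maximum norm. The same recipe gives normalized gradient descent for the Euclidean norm, and a *normalized steepest descent* method for every other norm.

Balles et al. (2020) studied the geometry of these methods. Their Theorem 2, the one theorem proved in that paper, assumes that the Hessian norm is at most $L_0+L_1\|\nabla f\|_*$. It states that a softly normalized method finds a point with $\|\nabla f\|_*\le\varepsilon$ within

$$18\,(f_0-f^\star)\max\left(\frac{L_0}{\varepsilon^2},\frac{L_1^2}{L_0}\right)\tag{2}$$

iterations.

**Analysis Under Relaxed Smoothness.** This "relaxed smoothness" condition is due to Zhang et al. (2020). Its difficulty is a circularity: the Hessian controls the change of the gradient, while the gradient controls the Hessian. Zhang et al. (2020) and Balles et al. (2020) resolve it with Grönwall's inequality. Chen et al. (2023) integrate a differential inequality. Li et al. (2023) prove a nonlinear comparison lemma, which Yu et al. (2025) apply to general norms. Vankov et al. (2025) and Rudomanov et al. (2026) work with exponential bounds on the change of the gradient. Koloskova et al. (2023) and Pethick et al. (2025) instead assume a local Lipschitz bound whose constant depends only on the gradient at the starting point. To use such an analysis under the Hessian condition, one must first derive that bound.

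**Contributions.** We show that, over one step of the method, the circularity is a linear inequality in a single real number. Solving it proves the bound (2) for every norm, with a smaller constant. The same lemma covers signGD with a constant step size.

The device of bounding a maximum by a fraction of itself is classical. It appears in the elementary uniqueness proof for differential equations (Rudin, 1976, Chapter 5, Exercise 26). Deriving descent from the first-order mean value theorem goes back at least to Armijo (1966). Our contribution is to observe that these two devices suffice here. We do not claim a new convergence rate.

Balles et al. (2020) also compare separable smoothness with $\ell_\infty$-smoothness in a series of propositions. Section 4 gives compact proofs of that comparison, independently of the rest of this paper.

## 2 Relaxed Smoothness and Steepest Descent

We first fix the assumption and the algorithm. Both are those of Balles et al. (2020, Appendix C.2), who write $L^{(0)},L^{(1)}$ for our $L_0,L_1$.

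### 2.1 Relaxed Smoothness w.r.t. Arbitrary Norms

Fix a norm $\|\cdot\|$ on $\mathbb R^d$. The dual norm and the induced matrix norm are

$$\|z\|_*=\max_{\|w\|=1}\langle z,w\rangle,\qquad \|H\|=\max_{\|w\|=1}\|Hw\|_*.$$

**Definition 1.** Let $L_0>0$ and $L_1\ge0$. A twice-differentiable function $f$ is *$(L_0,L_1)$-smooth* w.r.t. $\|\cdot\|$ if

$$\|\nabla^2f(x)\|\le L_0+L_1\|\nabla f(x)\|_*\quad\text{for all }x\in\mathbb R^d.\tag{3}$$

We assume neither convexity nor continuity of the Hessian.

### 2.2 Normalized Steepest Descent

Let $z^\sharp$ denote any maximizer of $\langle z,v\rangle-\frac12\|v\|^2$ over $v\in\mathbb R^d$, as in Kelner et al. (2014). The method is

$$x_{t+1}=x_t-\frac{(\nabla f_t)^\sharp}{5L_0+4L_1g_t},\qquad g_t=\|\nabla f_t\|_*.\tag{4}$$

It helps to separate the length of this step from its direction. Call $u$ a *steepest direction* for $z\neq0$ if $\|u\|=1$ and $\langle z,u\rangle=\|z\|_*$. For $v=su$ with $s\ge0$ and $\|u\|=1$, the quantity being maximized is

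$$s\langle z,u\rangle-\tfrac12s^2\;\le\;s\|z\|_*-\tfrac12s^2\;\le\;\tfrac12\|z\|_*^2.$$

Equality holds throughout exactly when $s=\|z\|_*$ and $u$ is a steepest direction. So, whenever $g_t>0$, Eq. (4) reads

$$x_{t+1}=x_t-r_tu_t,\qquad r_t=\frac{g_t}{5L_0+4L_1g_t},\tag{5}$$

with $u_t$ a steepest direction for $\nabla f_t$. For the maximum norm, the dual norm is $\|\cdot\|_1$ and one may take $u_t=\operatorname{sign}(\nabla f_t)$.

## 3 Convergence of Normalized Steepest Descent

We bound the progress of one step and then count the steps. Afterwards we specialize to signGD and compare the argument with earlier ones. Appendix A collects the proofs.

### 3.1 Progress in a Single Step

**Lemma 1.** *Let $f$ be $(L_0,L_1)$-smooth w.r.t. $\|\cdot\|$. Let $g=\|\nabla f(x)\|_*>0$ and let $u$ be a steepest direction for $\nabla f(x)$. If $r>0$ satisfies*

$$r\,(L_0+L_1g)\le g/4,\tag{6}$$

*then*

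$$f(x-ru)\le f(x)-\tfrac23\,rg.$$

To see why, let $D$ be the largest deviation of the gradient from $\nabla f(x)$ along the step. The gradient norm stays below $g+D$, so the Hessian norm stays below $L_0+L_1(g+D)$. Over a distance $r$, this curvature can change the gradient by at most $(g+D)/4$. Thus $D\le g/3$, and the downward slope is everywhere at least $g-D\ge2g/3$.

### 3.2 Counting the Steps

The step length in Eq. (5) satisfies condition (6). Since the total decrease cannot exceed $f_0-f^\star$, we obtain the main result.

**Theorem 1.** *Let $f$ be bounded below and $(L_0,L_1)$-smooth w.r.t. $\|\cdot\|$, and let $\varepsilon>0$. Then the iterates (4) reach $\|\nabla f_T\|_*\le\varepsilon$ at some index*

$$T\;\le\;\frac32\,(f_0-f^\star)\left(\frac{5L_0}{\varepsilon^2}+\frac{4L_1}{\varepsilon}\right)\;\le\;\frac{27}{2}\,(f_0-f^\star)\max\left(\frac{L_0}{\varepsilon^2},\frac{L_1^2}{L_0}\right).\tag{7}$$

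This holds for every norm, every starting point and every choice of the maximizers in Eq. (4). As $27/2<18$, it contains Theorem 2 of Balles et al. (2020).

*Side note.* The order $L_0/\varepsilon^2+L_1/\varepsilon$ in the first bound is known for closely related methods (Koloskova et al., 2023; Vankov et al., 2025; Pethick et al., 2025). Vankov et al. also point out that it improves on the order in Eq. (2).

### 3.3 Consequences for Sign Gradient Descent

Lemma 1 allows any sufficiently short step. It therefore applies to Eq. (1) without any scaling by the gradient norm.

**Corollary 1.** *Let $f$ be bounded below and $(L_0,L_1)$-smooth w.r.t. the maximum norm, and let $\varepsilon>0$. Then signGD with the constant step size $\alpha=\varepsilon/(4L_0+4L_1\varepsilon)$ reaches $\|\nabla f_T\|_1\le\varepsilon$ at some index*

$$T\le6\,(f_0-f^\star)\left(\frac{L_0}{\varepsilon^2}+\frac{L_1}{\varepsilon}\right).$$

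Pethick et al. (2025) give a comparable constant-step guarantee under their local Lipschitz assumption.

### 3.4 Relationship to Existing Proofs

The established route has three stages: control the gradient near $x_t$, deduce an upper model for $f$, and evaluate that model at $x_{t+1}$. Table 1 compares the original version of this route and its sharpest refinement with ours.

| | Control of the gradient | Upper model for $f$ | Remaining estimates |
|---|---|---|---|
| Balles et al. (2020) | Integral form of Grönwall's inequality (Lemma 5) | Quadratic, by Taylor's theorem (Lemma 3) | Two cases, split at $g_t=L_0/L_1$ |
| Vankov et al. (2025), Euclidean norm | Exponential bound (Lemma 2.5) | Exponential (Lemma 2.5) | Bounds on $e^s-s-1$ and its conjugate (Lemma 2.6) |
| This paper | $D\le(g+D)/4$ | None | Replace $g_t$ by $\varepsilon$ |

*Table 1. Ingredients of three convergence proofs. Each ends by summing the decrease over the steps.*

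The estimate $D\le g/3$ is not new as a statement. For the Euclidean norm it follows from Proposition 3.2 of Li et al. (2023) with their parameter $a=g/3$. Their proof passes through a comparison lemma, because they treat general nonlinear curvature bounds.

Maxima over the step segment have also been used before. Chen et al. (2023) define a smoothness class through such a maximum, then replace it by an integral and solve a differential inequality. Zhou et al. (2026) bound curvature through the largest gradient on a segment in order to design step sizes and preconditioners.

The closest statement to Lemma 1 is Lemma 3.1 of Rudomanov et al. (2026). It treats convex functions in the Euclidean norm with equality in condition (6). Using Grönwall's inequality, it obtains the factor $5/6$ in place of our $2/3$.

The longer arguments do give more for longer steps. With $r=\gamma g/(L_0+L_1g)$ and $\gamma<1$, our reasoning gives $D\le\gamma g/(1-\gamma)$, which certifies descent only for $\gamma<1/2$. The method (4) has $\gamma\le1/4$, so this restriction does not affect the theorem.

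## 4 Separable Smoothness and $\ell_\infty$-Smoothness

We now turn to the comparison in Propositions 1, 2, 4 and 6 of Balles et al. (2020). The original proofs are already short, and the savings here are modest.

A function is *$L$-smooth* w.r.t. a norm if $\|\nabla f(y)-\nabla f(x)\|_*\le L\|y-x\|$ for all $x,y$. For weights $l_1,\dots,l_d>0$, put $\|z\|_{\mathbf L}^2=\sum_il_iz_i^2$. The comparison rests on the inequality

$$\|z\|_{\mathbf L}^2\le\Big(\sum_il_i\Big)\|z\|_\infty^2.\tag{8}$$

Testing against a sign vector lets us use it without computing the dual of $\|\cdot\|_{\mathbf L}$.

**Proposition 1.** *(a) A function that is $1$-smooth w.r.t. $\|\cdot\|_{\mathbf L}$ is $(\sum_il_i)$-smooth w.r.t. $\|\cdot\|_\infty$.*

*(b) Suppose that $f$ is $(\sum_il_i)$-smooth w.r.t. $\|\cdot\|_\infty$, or that it satisfies the separable bound of Bernstein et al. (2018),*

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|_{\mathbf L}^2\quad\text{for all }x,y.$$

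*Then, for all $x$, all $s\in\{-1,1\}^d$ and all $\alpha>0$,*

$$f(x+\alpha s)\le f(x)+\alpha\langle\nabla f(x),s\rangle+\frac{\alpha^2}{2}\sum_il_i.$$

The matrix version of the comparison involves the quantities

$$\|H\|_{\infty,1}=\max_{\|w\|_\infty\le1}\|Hw\|_1,\qquad \rho_{\rm diag}(H)=\frac{\sum_i|H_{ii}|}{\sum_{i,j}|H_{ij}|},$$

$$L_{\rm sep}(H)=\min\Big\{\sum_il_i:\ l_i\ge0,\ H\preceq\operatorname{diag}(l_1,\dots,l_d)\Big\}.$$

**Proposition 2.** *For a nonzero positive semi-definite matrix $H$ with eigenvalues $\lambda_i$,*

$$\|H\|_{\infty,1}\le L_{\rm sep}(H)\le\rho_{\rm diag}(H)^{-1}\sum_i\lambda_i.$$

## 5 Conclusion

Under relaxed smoothness, a step of the method (4) is too short to change the gradient by more than a third of its norm. The direction chosen at the start therefore keeps two thirds of its slope until the end. This follows from one linear inequality, and it is all that the convergence theorem requires. Exponential estimates remain useful for longer steps and sharper constants.

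---

# Supplementary Material

## A Proofs

The proofs follow the order of the statements. None relies on a result from the works cited above.

### A.1 Proofs for Section 3

**Proof of Lemma 1.** Let $S$ be the segment from $x$ to $x-ru$ and put

$$D=\max_{y\in S}\|\nabla f(y)-\nabla f(x)\|_*.$$

The gradient is continuous, so $D$ is finite and equals $\langle\nabla f(y)-\nabla f(x),w\rangle$ for some $y\in S$ and some $w$ with $\|w\|=1$. The mean value theorem for the scalar function $\langle\nabla f(\cdot),w\rangle$ gives $\zeta\in S$ with

$$D=\langle\nabla^2f(\zeta)(y-x),w\rangle\;\le\;r\,\big(L_0+L_1(g+D)\big)\;\le\;\frac g4+\frac D4.$$

The first inequality uses Eq. (3) and $\|\nabla f(\zeta)\|_*\le g+D$. The second uses condition (6), which also implies $rL_1\le1/4$. Hence $D\le g/3$.

The mean value theorem for $f$ now gives $\xi\in S$ with

$$f(x)-f(x-ru)=r\langle\nabla f(\xi),u\rangle\;\ge\;r\big(\langle\nabla f(x),u\rangle-D\big)=r(g-D)\;\ge\;\tfrac23\,rg.\qquad\blacksquare$$

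**Proof of Theorem 1.** Suppose that $g_t>\varepsilon$ for all $t<T$. The lengths $r_t$ in Eq. (5) satisfy condition (6), so Lemma 1 gives

$$f_0-f^\star\;\ge\;\sum_{t<T}(f_t-f_{t+1})\;\ge\;\sum_{t<T}\frac{2/3}{5L_0/g_t^2+4L_1/g_t}\;\ge\;\frac{2T/3}{5L_0/\varepsilon^2+4L_1/\varepsilon}.$$

Thus the first index $T$ with $g_T\le\varepsilon$ exists and satisfies the first bound in Eq. (7). The second bound follows because $L_1/\varepsilon$ is the geometric mean of $L_0/\varepsilon^2$ and $L_1^2/L_0$, and hence at most their maximum. $\blacksquare$

**Proof of Corollary 1.** While $g_t=\|\nabla f_t\|_1>\varepsilon$, we have

$$\alpha\,(L_0/g_t+L_1)\le\alpha\,(L_0/\varepsilon+L_1)=1/4.$$

So Lemma 1 applies with $r=\alpha$ and $u=\operatorname{sign}(\nabla f_t)$. Each such step lowers $f$ by at least $2\alpha\varepsilon/3$. There can be at most $3(f_0-f^\star)/(2\alpha\varepsilon)$ of them before $g_t\le\varepsilon$, which is the stated bound. $\blacksquare$

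### A.2 Proofs for Section 4

**Proof of Proposition 1.** (a) Let $z=\nabla f(y)-\nabla f(x)$ and $s=\operatorname{sign}(z)$. The hypothesis and two uses of Eq. (8) give

$$\|z\|_1=\langle z,s\rangle\le\|y-x\|_{\mathbf L}\,\|s\|_{\mathbf L}\le\Big(\sum_il_i\Big)\|y-x\|_\infty.$$

(b) Under the separable bound, substitute $y=x+\alpha s$. Under $\ell_\infty$-smoothness, integrate $\langle\nabla f(x+\tau s)-\nabla f(x),s\rangle\le\tau\sum_il_i$ over $\tau\in[0,\alpha]$. $\blacksquare$

**Proof of Proposition 2.** Let $H\preceq\operatorname{diag}(l_1,\dots,l_d)$ and $v,w\in[-1,1]^d$. By the Cauchy–Schwarz inequality for $H$,

$$v^THw\le\sqrt{(v^THv)(w^THw)}\le\sum_il_i.$$

Maximizing over $v,w$ and minimizing over the weights proves the first inequality. For the second, every $z\in\mathbb R^d$ satisfies

$$z^THz\le\sum_{i,j}|H_{ij}|\,\frac{z_i^2+z_j^2}{2}=\sum_i\Big(\sum_j|H_{ij}|\Big)z_i^2.$$

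Hence $L_{\rm sep}(H)\le\sum_{i,j}|H_{ij}|$. This sum equals $\rho_{\rm diag}(H)^{-1}\sum_i\lambda_i$, because $\sum_i|H_{ii}|=\operatorname{tr}H=\sum_i\lambda_i$. $\blacksquare$
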